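\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\Corr}{Cor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Elementary Limit Theory for CRRR]{An Elementary Proof of the Limit Theory for Conditional Rank-Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditional rank-rank regression measures the association between two outcomes by the correlation of their ranks given covariates. Chernozhukov, Fern\'andez-Val, Meier, van Vuuren and Vella proved that its distribution regression estimators are asymptotically normal and that the exchangeable bootstrap is consistent for them. Their proof rests on functional central limit theorems and Hadamard differentiability. We prove both results at full strength using Taylor's theorem, concavity and two second-moment calculations. For any fixed observation weights $p_1,\dots,p_n$, each estimator differs from a weighted average of bounded independent variables by at most a constant times $\sum_i p_i^2$ in mean absolute value. Equal weights give the central limit theorem, and conditioning on the resampling weights gives the bootstrap theorem. The argument needs no conditions on densities and also shows that the bias is $O(1/n)$.
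\end{abstract}

\maketitle

\section{Introduction}

Conditional rank-rank regression (CRRR) ranks two outcomes $Y$ and $W$ within the groups defined by covariates $X$, and regresses one rank on the other. Its slope $\rho_C$ averages the within-group Spearman correlations. \citet{crrr}, henceforth CFMVV, proposed the method and estimated the ranks by distribution regression (DR), which fits a separate logit at each threshold of the outcome. Their main result, Theorem 6.1, gives the normal limits of the resulting estimators of $\rho_C$. Their Theorem 6.2 justifies the exchangeable bootstrap.\footnote{Numbering refers to the version of CFMVV dated September 2026.}

CFMVV treat the fitted conditional distribution functions as random elements of function spaces. They take the functional central limit theorem for the DR coefficients from \citet{cfm}, extend it to the tails, bound the uniform entropy of the function classes involved, show that $\rho_C$ is a Hadamard differentiable functional, and apply the functional delta method. The bootstrap requires conditional versions of these limit theorems.

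We give a proof that uses none of these tools. It starts from two observations. First, the error in linearizing a fitted logit probability is bounded by a constant times the squared length of a finite vector of centered sample moments. This inequality is deterministic. Because probabilities are bounded, it holds for every sample, so there is no exceptional event to control and no preliminary consistency proof. Second, the estimators of $\rho_C$ are functions of \emph{averages} over the $n$ fitted ranks. It is therefore enough to bound the expected error of one fitted rank at a time, and no supremum over thresholds ever appears. What remains after linearization is a V-statistic with a bounded kernel.

Neither observation requires the observations to be equally weighted, so one finite-sample inequality serves for both the estimators and their bootstrap draws. The first-step logits and the tail extrapolation are analyzed from scratch. The only limit theory we take as given is textbook convergence in distribution in Euclidean space.

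The techniques have well-known sources. Linearizing a first step with a quadratic remainder and then projecting a V-statistic is the scheme of \citet[Section 8]{nm}, and the projection goes back to \citet{mises} and \citet{h48}. \citet{cw} use U-statistics in this way for regressions with marginal ranks. Trapping the maximizer of a concave function in a small ball is the argument of \citet{hp}, and \citet{bach} gives deterministic bounds of a similar kind for a single logistic regression. Conditioning on the bootstrap weights appears in \citet{cn}. The use of two independent bootstrap draws follows \citet{h52} and \citet{bk}. From CFMVV we take the first-step influence function and the remark that the logistic density decays fast enough to absorb the linear extrapolation. Our contribution is to combine these ideas through an inequality that holds for all samples, thresholds and weights, which removes the need for process-level arguments.

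Other work on $\rho_C$ concerns different estimators. \citet{liu} introduced the parameter as a covariate-adjusted Spearman correlation and estimated it with a transformation model. \citet{wfw} derive influence functions and bootstrap validity for a cross-fitted estimator based on a neural transformation model of fixed complexity. \citet{eg} also avoid functional weak convergence, for debiased cross-fitted estimators and under continuity and remainder conditions on the first step. For the plug-in DR estimators, we know of no earlier proof other than that of CFMVV.

\medskip

\paragraph{\textbf{Outline}} Section \ref{sec:crrr} defines the parameter and Section \ref{sec:estim} the estimators. Section \ref{sec:theory} states two finite-sample lemmas and the two limit theorems, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:reg} covers the regression-based estimators. Appendix \ref{app:proofs} contains the proofs.

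\section{Conditional Rank-Rank Regression}\label{sec:crrr}

Let $Z=(Y,W,X)$ have law $P$, and suppose that the conditional distribution functions $F_{Y\mid X}(\cdot\mid x)$ and $F_{W\mid X}(\cdot\mid x)$ are continuous. The conditional ranks $U:=F_{Y\mid X}(Y\mid X)$ and $V:=F_{W\mid X}(W\mid X)$ are then uniform on $(0,1)$, and the CRRR slope is
$$
\rho_C:=\Corr(U,V)=12\,\Ep[(U-.5)(V-.5)].
$$
For $z=(y,w,x)$, write the centered ranks as $u(z):=F_{Y\mid X}(y\mid x)-.5$ and $v(z):=F_{W\mid X}(w\mid x)-.5$. We shall work with five of their moments:
$$
g(s,t):=(st,\ t^2,\ s^2,\ s,\ t)',\qquad
\mu:=\Ep\, g(u(Z),v(Z))=\left(\tfrac{\rho_C}{12},\ \tfrac1{12},\ \tfrac1{12},\ 0,\ 0\right)'.
$$
Throughout, $|\cdot|$ is the Euclidean norm, and $Qf:=\int f\,\dd Q$ for a measure $Q$.

\section{Distribution Regression Estimator}\label{sec:estim}

\subsection{DR Model}
Let $\Lambda(t)=(1+e^{-t})^{-1}$ and let $\lambda=\Lambda(1-\Lambda)$ be its derivative. The covariates take values in $\mX\subset\R^{d_x}$, and their first component equals one. Each outcome $R\in\{Y,W\}$ takes values in an interval $\RR$ and is modeled by
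\begin{equation}\label{eq:dr}
F_{R\mid X}(r\mid x)=\Lambda(x'\beta_R(r)),\qquad r\in\RR,\ x\in\mX.
\end{equation}
Fix a compact interval $\bar\RR$ in the interior of $\RR$, called the body, and let $\bar r$ be the point of $\bar\RR$ nearest to $r$. The two components of $\RR\setminus\bar\RR$ are the tails. Each tail has its own unknown slope $\alpha_R>0$, with
\begin{equation}\label{eq:tail}
\beta_R(r)=\beta_R(\bar r)+(r-\bar r)\,\alpha_R\, e_1,\qquad e_1:=(1,0,\dots,0)',
\end{equation}
and contains a fixed anchor point $r_0$ at which this slope is estimated. When $r$ is in a tail, $\alpha_R$ and $r_0$ always refer to that tail.

\subsection{Estimation}
Let $Z_i=(Y_i,W_i,X_i)$, $1\le i\le n$, be the data. A \emph{weight vector} is a vector $p\in[0,1]^n$ with $\sum_ip_i=1$. We write $Q:=\sum_ip_i\delta_{Z_i}$ for the weighted empirical measure. The following procedure contains Algorithms 1 and 2 of CFMVV.

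\begin{algorithm}[Weighted Estimators]\label{alg:est}
Let $L(d,t):=d\log\Lambda(t)+(1-d)\log\Lambda(-t)$, and carry out steps (1) and (2) for $R\in\{Y,W\}$.
\begin{enumerate}
\item For $r$ in the body, let $\hat\beta_R(r)$ maximize $b\mapsto Q\,L(1\{R\le r\},X'b)$.
\item For $r$ in a tail, set $\hat\beta_R(r)=\hat\beta_R(\bar r)+(r-\bar r)\hat\alpha_Re_1$, where $\hat\alpha_R$ maximizes
$$a\mapsto Q\,L\big(1\{R\le r_0\},\ X'\hat\beta_R(\bar r)+(r_0-\bar r)a\big).$$
\item Set $\hat F_{R\mid X}(r\mid x)=\Lambda(x'\hat\beta_R(r))$, $\hat U_i=\hat F_{Y\mid X}(Y_i\mid X_i)$ and $\hat V_i=\hat F_{W\mid X}(W_i\mid X_i)$.
\item With $M:=\sum_ip_i\,g(\hat U_i-.5,\hat V_i-.5)\in\R^5$, return
$$
\breve\rho_C(p)=12M_1,\qquad
\tilde\rho_C(p)=\frac{M_1}{\sqrt{M_2M_3}},\qquad
\hat\rho_C(p)=\frac{M_1-M_4M_5}{\sqrt{(M_2-M_5^2)(M_3-M_4^2)}}.
$$
\end{enumerate}
\end{algorithm}

The choice $p_i=1/n$ gives the fully-restricted estimator $\breve\rho_C$, the restricted correlation-based estimator $\tilde\rho_C$, and the correlation-based estimator $\hat\rho_C$.

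If there are several maximizers, any one may be used. If a required maximizer does not exist, $\hat F_{R\mid X}(r\mid x)$ may be any number in $[0,1]$. A ratio with zero denominator may be any number in $[-1,1]$. We only ask that these choices be measurable functions of the data and $p$. Comment \ref{rem:exist} shows that the last two conventions are needed with probability tending to zero.

\subsection{Bootstrap Inference}
Given random nonnegative weights $\omega=(\omega_{n1},\dots,\omega_{nn})$ with average $\bar\omega_n$, let $p_i^*=\omega_{ni}/(n\bar\omega_n)$, or $p_i^*=1/n$ if $\bar\omega_n=0$. The bootstrap draws $\breve\rho_C^*$, $\tilde\rho_C^*$ and $\hat\rho_C^*$ are the outputs of Algorithm \ref{alg:est} at $p=p^*$.

Let $T_1,\dots,T_B$ be draws of $\sqrt n(\hat\rho^*_C-\hat\rho_C)$ from independent copies of $\omega$. Let $\hat\sigma_\rho$ be their interquartile range divided by that of $N(0,1)$, and let $\hat t$ be the empirical $(1-\tau)$-quantile of the $|T_b|/\hat\sigma_\rho$. The confidence interval of CFMVV at level $1-\tau\in(0,1)$ is $\mathrm{ACI}_{1-\tau}:=\hat\rho_C\pm\hat t\,\hat\sigma_\rho/\sqrt n$.

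\section{Asymptotic Theory}\label{sec:theory}

The argument has three steps:
\begin{enumerate}
\item Linearize $\hat F_{R\mid X}(r\mid x)$ with a deterministic quadratic bound on the error (Lemma \ref{lem:cdf}).
\item Evaluate this bound at each observation and take expectations, which linearizes the estimators (Lemma \ref{lem:lin}).
\item Find the limit of the linear term, with equal weights (Theorem \ref{thm:main}) and with bootstrap weights (Theorem \ref{thm:boot}).
\end{enumerate}

\begin{assumption}[Sampling and DR Model]\label{ass:dr}
The $Z_i$ are independent with law $P$, and $\mX$ is bounded. For $R\in\{Y,W\}$: (a) $F_{R\mid X}(\cdot\mid x)$ is continuous for each $x\in\mX$, and \eqref{eq:dr} and \eqref{eq:tail} hold; (b) the smallest eigenvalue of $J_R(r):=\Ep[\lambda(X'\beta_R(r))XX']$ has a positive lower bound on $\bar\RR$.
\end{assumption}

\begin{remark}[Relation to the Conditions of CFMVV]
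The hypotheses of Theorem 6.1 of CFMVV imply Assumption \ref{ass:dr}. They also ask for positive, bounded and uniformly continuous conditional densities, which we do not use.
\end{remark}

We now define the first-step influence function, suppressing the dependence on $R$ where convenient. For $s\in\RR$, regard $\varepsilon_s:=1\{R\le s\}-\Lambda(X'\beta_R(s))$ and $\lambda_s:=\lambda(X'\beta_R(s))$ as functions of $Z$. Put
$$
\xi_r:=J_R(\bar r)^{-1}X\varepsilon_{\bar r},\qquad
\zeta_r:=\frac{\varepsilon_{r_0}-P(\lambda_{r_0}X)'\xi_r}{(r_0-\bar r)\,P\lambda_{r_0}}\ \text{ in the tails},\qquad \zeta_r:=0\ \text{ in the body},
$$
and
\begin{equation}\label{eq:ell}
\ell^R_{r,x}:=\lambda(x'\beta_R(r))\,\{x'\xi_r+(r-\bar r)\zeta_r\}.
\end{equation}
This is the function $\ell_{r,x}$ of CFMVV with its terms regrouped. Let $m_r^R$ be the vector that lists the entries of
$$
X\varepsilon_s\quad\text{and}\quad\lambda_sXX'-J_R(s)
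$$
for three values of $s$: the point $\bar r$ and the two anchors. It is bounded uniformly in $r$, and $Pm^R_r=0$ and $P\ell^R_{r,x}=0$.\footnote{By Assumption \ref{ass:dr}(b), $\mX$ contains a basis of $\R^{d_x}$. Since $x'\beta_R(r)=\Lambda^{-1}(F_{R\mid X}(r\mid x))$, the map $\beta_R$ is continuous. Hence these functions are jointly measurable in $(r,x)$ and $Z$.}

From here on, $C$ and the constants implicit in $O(\cdot)$ depend only on the true model, $\mX$, the bodies and the anchors. They do not depend on $n$, $p$, $r$, $x$ or the data.

\begin{lemma}[Deterministic Expansion of DR]\label{lem:cdf}
Under Assumption \ref{ass:dr}, $|\ell^R_{r,x}|\le C$, and for every sample, every weight vector and every $(r,x)\in\RR\times\mX$,
\begin{align}
\big|\hat F_{R\mid X}(r\mid x)-F_{R\mid X}(r\mid x)\big|&\le C\,|Qm^R_r|,\label{eq:first}\\
\big|\hat F_{R\mid X}(r\mid x)-F_{R\mid X}(r\mid x)-Q\ell^R_{r,x}\big|&\le C\,|Qm^R_r|^2.\label{eq:second}
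\end{align}
\end{lemma}

The influence function of $M$ is $\psi=(\psi_1,\dots,\psi_5)'$, defined by
\begin{align*}
\psi(\tilde z)&:=g(u(\tilde z),v(\tilde z))-\mu+\int\kappa(z,\tilde z)\,\dd P(z),\\
\kappa(z,\tilde z)&:=\partial_1g(u(z),v(z))\,\ell^Y_{y,x}(\tilde z)+\partial_2g(u(z),v(z))\,\ell^W_{w,x}(\tilde z).
\end{align*}
It is bounded and has mean zero. Let $\psi_\rho:=12\,[\psi_1-\rho_C(\psi_2+\psi_3)/2]$.

\begin{lemma}[Linearization with Arbitrary Weights]\label{lem:lin}
Under Assumption \ref{ass:dr}, for every $n$ and every nonrandom weight vector $p$, each of
\begin{gather*}
\Ep|M-\mu-Q\psi|,\qquad \Ep|\breve\rho_C(p)-\rho_C-12\,Q\psi_1|,\\
\Ep|\tilde\rho_C(p)-\rho_C-Q\psi_\rho|,\qquad \Ep|\hat\rho_C(p)-\rho_C-Q\psi_\rho|
\end{gather*}
is at most $C|p|^2$.
\end{lemma}

To express the limits as CFMVV do, let $\G$ be a $P$-Brownian bridge, that is, a centered Gaussian process with $\Ep[\G(f)\G(h)]=P(fh)-Pf\,Ph$. Let $Z_R(r,x)$ be any jointly measurable version of $\G(\ell^R_{r,x})$,\footnote{One such version is $\sum_k\G(b_k)P(b_k\ell^R_{r,x})$, set to zero where the series diverges, for an orthonormal basis $(b_k)$ of the mean-zero functions in $L^2(P)$. The proof shows that the integrals do not depend on the version, up to null sets.} and define
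\begin{gather*}
Z_{1,\rho}:=\int\{Z_Y(y,x)v(z)+Z_W(w,x)u(z)\}\,\dd P(z)+\G(uv),\\
Z_{2,\rho}:=2\int Z_W(w,x)v(z)\,\dd P(z)+\G(v^2),\qquad
Z_{3,\rho}:=2\int Z_Y(y,x)u(z)\,\dd P(z)+\G(u^2).
\end{gather*}

\begin{theorem}[Limit Distribution; Theorem 6.1 of CFMVV]\label{thm:main}
Under Assumption \ref{ass:dr}, $Z_{k,\rho}=\G(\psi_k)$ almost surely for $k=1,2,3$, so these variables are jointly Gaussian with mean zero. Moreover:
\begin{enumerate}
\item $\sqrt n(\tilde\rho_C-\rho_C)\rightsquigarrow Z_\rho:=12\,[Z_{1,\rho}-\rho_C(Z_{2,\rho}+Z_{3,\rho})/2]$ and $\sqrt n(\breve\rho_C-\rho_C)\rightsquigarrow12Z_{1,\rho}$.
\item $\sqrt n(\hat\rho_C-\tilde\rho_C)\to_\Pr0$, and hence $\sqrt n(\hat\rho_C-\rho_C)\rightsquigarrow Z_\rho$.
\end{enumerate}
\end{theorem}

\begin{remark}[Bias]
Since $P\psi=0$, Lemma \ref{lem:lin} with $p_i=1/n$ also shows that each of the three estimators has bias at most $C/n$ in absolute value.
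\end{remark}

For the bootstrap we impose the same conditions on the weights as CFMVV.

\begin{assumption}[Bootstrap Weights]\label{ass:eb}
The vector $\omega$ is nonnegative, exchangeable and independent of the data. It satisfies $\sup_n\Ep\,\omega_{n1}^{2+\epsilon}<\infty$ for some $\epsilon>0$, $\bar\omega_n\to_\Pr1$, and $n^{-1}\sum_i(\omega_{ni}-\bar\omega_n)^2\to_\Pr1$.
\end{assumption}

Let $\Ep_\omega$ and $\Pr_\omega$ denote expectation and probability given the data. We write $T\rightsquigarrow_\Pr N$ if $\sup_{h\in\mathrm{BL}_1}|\Ep_\omega h(T)-\Ep h(N)|\to_\Pr0$, where $\mathrm{BL}_1$ is the set of $1$-Lipschitz functions from $\R$ to $[-1,1]$.

\begin{theorem}[Bootstrap Consistency; Theorem 6.2 of CFMVV]\label{thm:boot}
Under Assumptions \ref{ass:dr} and \ref{ass:eb},
$$
\sqrt n(\tilde\rho^*_C-\tilde\rho_C)\rightsquigarrow_\Pr Z_\rho,\qquad
\sqrt n(\hat\rho^*_C-\hat\rho_C)\rightsquigarrow_\Pr Z_\rho,\qquad
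\sqrt n(\breve\rho^*_C-\breve\rho_C)\rightsquigarrow_\Pr12Z_{1,\rho}.
$$
If also $B=B_n\to\infty$ and the standard deviation $\sigma_\rho$ of $Z_\rho$ is positive, then $\hat\sigma_\rho\to_\Pr\sigma_\rho$ and $\Pr\{\rho_C\in\mathrm{ACI}_{1-\tau}\}\to1-\tau$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The limit theory for the DR estimators of the CRRR slope follows from a deterministic expansion of one fitted probability and the fact that the slope depends on the fitted ranks only through averages. Like the theorems of CFMVV, ours concern the logistic link, bounded covariates and fixed anchors. We neither use nor reprove their functional central limit theorem for the conditional distributions (their Lemma 6.1), which remains the tool for other purposes such as uniform confidence bands.

\appendix

\section{Regression-Based Estimators}\label{app:reg}

With equal weights, the regression-based estimators of CFMVV are $\tilde\varrho_C=M_1/M_2$ and $\hat\varrho_C=(M_1-M_4M_5)/(M_2-M_5^2)$. As functions of $M$, both have value $\rho_C$ and gradient $12\,(1,-\rho_C,0,0,0)'$ at $\mu$. By Lemma \ref{lem:lin} and the ordinary delta method, both equal $\rho_C+12\,Q(\psi_1-\rho_C\psi_2)+o_\Pr(n^{-1/2})$. Hence $\sqrt n(\hat\varrho_C-\tilde\varrho_C)\to_\Pr0$ and $\sqrt n(\tilde\varrho_C-\rho_C)\rightsquigarrow12\,[Z_{1,\rho}-\rho_CZ_{2,\rho}]$, which is their Theorem A.1.

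\section{Proofs of Section \ref{sec:theory}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:cdf}}
We use one fact about concave functions, once for the body and once for the tails.

\begin{lemma}[Concave Maximization]\label{lem:concave}
Let $c,K,\eta>0$. Let $f:\R^k\to\R$ be concave and differentiable, and let $J$ be a matrix with $b'Jb\ge c|b|^2$ for all $b$. Suppose that $|\theta_0|\le K\eta$ and
$$
|\nabla f(\theta)+J(\theta-\theta_0)|\le K(\eta^2+|\theta|^2)\quad\text{for all }\theta.
$$
Put $A:=2K[1+(K+1)^2]/c$. If $\eta\le1/A$, then $f$ has a maximizer, and every maximizer is within $A\eta^2$ of $\theta_0$.
\end{lemma}

\begin{proof}
Let $|b|=A\eta^2\le\eta$. Then $|\theta_0+b|\le(K+1)\eta$, so
$$
b'\nabla f(\theta_0+b)\le-c|b|^2+K[1+(K+1)^2]\eta^2|b|=-c|b|^2/2<0.
$$
By concavity, $f(\theta_0+tb)<f(\theta_0+b)$ for all $t>1$. The maximizers of $f$ are therefore its maximizers over the closed ball of radius $A\eta^2$ around $\theta_0$.
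\end{proof}

Now fix $R$, $r$, $x$, the sample and the weights, and drop the label $R$.

\medskip
\textsc{Step 1.} (Reduction to small moments). Define
$$
G(\delta,\gamma):=\Lambda\big(x'\beta(r)+x'\delta+(r-\bar r)\gamma\big),\qquad(\delta,\gamma)\in\R^{d_x}\times\R.
$$
The first and second derivatives of $G$ are bounded by $C$ on a neighborhood of the origin that does not depend on $(r,x)$. In the body this is clear, since $r=\bar r$. In a tail, $\bar r$ is one of two fixed points, so by \eqref{eq:tail} the argument of $\Lambda$ is at least $\alpha|r-\bar r|/2-C$ in absolute value when $|\delta|\le1$ and $|\gamma|\le\alpha/2$. As $|\Lambda''(t)|\le\lambda(t)\le e^{-|t|}$, the derivatives are at most $C(1+|r-\bar r|)^2e^{-\alpha|r-\bar r|/2}$, which is bounded in $r$.

The functions $\xi_r$ and $\zeta_r$ are linear in $m_r$ with coefficients bounded by $C$. This uses Assumption \ref{ass:dr}(b), $P\lambda_{r_0}>0$, and the fact that $\varepsilon_{r_0}$ is the first entry of $X\varepsilon_{r_0}$. The same is then true of $\ell_{r,x}=(\xi_r',\zeta_r)\nabla G(0,0)$. Hence $|\ell_{r,x}|\le C$, and $Q\xi_r$, $Q\zeta_r$ and $Q\ell_{r,x}$ are all $O(|Qm_r|)$. Since $|Qm_r|\le C$, it follows that \eqref{eq:second} implies \eqref{eq:first}.

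To prove \eqref{eq:second}, it suffices to bound its left side by $C\eta^2$ for an arbitrary $\eta>|Qm_r|$. That side never exceeds $1+\sup|\ell_{r,x}|$. So we may assume that $\eta\le\eta_0$, for a constant $\eta_0>0$ as small as the next steps require.

\medskip
\textsc{Step 2.} (The logit at $\bar r$). The function $L(d,t)$ is concave in $t$ with derivative $d-\Lambda(t)$. Because $\Lambda''$ and $X$ are bounded, the gradient of the criterion in step (1) of Algorithm \ref{alg:est} at $b=\beta(\bar r)+\delta$ is, for all $\delta$,
\begin{align*}
Q\big[X\big(1\{R\le\bar r\}-\Lambda(X'\beta(\bar r)+X'\delta)\big)\big]
&=Q(X\varepsilon_{\bar r})-Q(\lambda_{\bar r}XX')\delta+O(|\delta|^2)\\
&=-J(\bar r)(\delta-Q\xi_r)+O(\eta^2+|\delta|^2).
\end{align*}
The second line uses $Q(\lambda_{\bar r}XX')=J(\bar r)+O(\eta)$. By Lemma \ref{lem:concave}, $\hat\beta(\bar r)$ exists and
$$
\hat\delta:=\hat\beta(\bar r)-\beta(\bar r)=Q\xi_r+O(\eta^2)=O(\eta).
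$$

\medskip
\textsc{Step 3.} (The tail slope). If $r$ is in the body, put $\hat\gamma:=0=Q\zeta_r$. Otherwise let $d_0:=r_0-\bar r\ne0$. By \eqref{eq:tail}, the derivative of the criterion in step (2) of Algorithm \ref{alg:est} at $a=\alpha+\gamma$ is, for all $\gamma$,
\begin{align*}
&d_0\,Q\big[1\{R\le r_0\}-\Lambda(X'\beta(r_0)+X'\hat\delta+d_0\gamma)\big]\\
&\qquad=d_0\big[Q\varepsilon_{r_0}-Q(\lambda_{r_0}X)'\hat\delta-d_0\gamma\,Q\lambda_{r_0}\big]+O(\eta^2+\gamma^2)\\
&\qquad=-d_0^2\,(P\lambda_{r_0})\,(\gamma-Q\zeta_r)+O(\eta^2+\gamma^2).
\end{align*}
The last line uses Step 2 and the fact that $\lambda_{r_0}$ and $\lambda_{r_0}X$ are blocks of $\lambda_{r_0}XX'$, so that their means under $Q$ and $P$ differ by $O(\eta)$. By Lemma \ref{lem:concave}, $\hat\alpha$ exists and
$$
\hat\gamma:=\hat\alpha-\alpha=Q\zeta_r+O(\eta^2)=O(\eta).
$$

In both cases, Taylor's theorem and the bounds on $G$ from Step 1 give
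$$
\hat F(r\mid x)-F(r\mid x)=G(\hat\delta,\hat\gamma)-G(0,0)=(Q\xi_r',Q\zeta_r)\nabla G(0,0)+O(\eta^2)=Q\ell_{r,x}+O(\eta^2).
$$
This proves \eqref{eq:second}. \qed

\subsection{Proof of Lemma \ref{lem:lin}}
\textsc{Step 1.} (The moments). Define
\begin{align*}
\Delta_i&:=g(\hat U_i-.5,\hat V_i-.5)-g(u(Z_i),v(Z_i))-\sum_jp_j\kappa(Z_i,Z_j),\\
h(z,\tilde z)&:=\kappa(z,\tilde z)-\int\kappa(\cdot,\tilde z)\,\dd P.
\end{align*}
Since the weights sum to one,
\begin{equation}\label{eq:decomp}
M-\mu-Q\psi=\sum_ip_i\Delta_i+\sum_{i,j}p_ip_jh(Z_i,Z_j).
\end{equation}

Lemma \ref{lem:cdf} holds for every sample and every $(r,x)$, so we may apply it at $(Y_i,X_i)$ and at $(W_i,X_i)$. Expand the quadratic polynomial $g$ around $(u(Z_i),v(Z_i))$, and use \eqref{eq:second} for the linear terms and \eqref{eq:first} for the quadratic terms. This gives
$$
|\Delta_i|\le C\sum_{R\in\{Y,W\}}\Big|\sum_jp_jm^R_{R_i}(Z_j)\Big|^2.
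$$
If $j\ne k$, then one of these two indices, say $k$, differs from $i$. Integrating over $Z_k$ first shows that $\Ep[m^R_{R_i}(Z_j)'m^R_{R_i}(Z_k)]=0$. Only the terms with $j=k$ remain when the square is expanded, so $\Ep|\Delta_i|\le C|p|^2$.

The kernel $h$ is bounded, and it integrates to zero in either argument when the other is fixed. For the first argument this holds by construction, and for the second because $P\ell^R_{r,x}=0$. Thus $\Ep[h(Z_i,Z_j)'h(Z_k,Z_l)]=0$ whenever some index occurs exactly once among $i,j,k,l$. In all other terms the four indices split into two equal pairs, in one of three ways. Therefore
$$
\Ep\Big|\sum_{i,j}p_ip_jh(Z_i,Z_j)\Big|^2\le3\,|p|^4\sup|h|^2.
$$
Inserting both bounds in \eqref{eq:decomp} gives $\Ep|M-\mu-Q\psi|\le C|p|^2$. The first coordinate is the claim for $\breve\rho_C(p)$.

\medskip
\textsc{Step 2.} (The correlations). Because $M-\mu-Q\psi$ is bounded, Step 1 yields
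\begin{equation}\label{eq:mse}
\Ep|M-\mu|^2\le2\,\Ep|Q\psi|^2+C\,\Ep|M-\mu-Q\psi|\le C|p|^2.
\end{equation}
Near $\mu$, both $\tilde\rho_C(p)$ and $\hat\rho_C(p)$ are smooth functions of $M$. At $\mu$ both have value $\rho_C$ and gradient $D:=(12,-6\rho_C,-6\rho_C,0,0)'$. Hence
$$
|\tilde\rho_C(p)-\rho_C-D'(M-\mu)|+|\hat\rho_C(p)-\rho_C-D'(M-\mu)|\le C|M-\mu|^2.
$$
This follows from Taylor's theorem when $M$ is near $\mu$, and from the boundedness of the left side otherwise. Take expectations, and use \eqref{eq:mse}, Step 1 and $D'\psi=\psi_\rho$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Take $p_i=1/n$, so that $|p|^2=1/n$. By Lemma \ref{lem:lin}, both $\sqrt n(\tilde\rho_C-\rho_C)$ and $\sqrt n(\hat\rho_C-\rho_C)$ equal $n^{-1/2}\sum_i\psi_\rho(Z_i)+O_\Pr(n^{-1/2})$. The same holds for $\breve\rho_C$ with $12\psi_1$ in place of $\psi_\rho$. The classical central limit theorem gives (1) and (2) with limits $\G(\psi_\rho)$ and $12\,\G(\psi_1)$.

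It remains to check that $Z_{k,\rho}=\G(\psi_k)$. For $b\in\{u,v\}$, put
$$
I:=\int b(z)Z_Y(y,x)\,\dd P(z),\qquad f(\tilde z):=\int b(z)\,\ell^Y_{y,x}(\tilde z)\,\dd P(z).
$$
By Fubini's theorem, $\Ep[I^2]$, $\Ep[I\,\G(f)]$ and $\Ep[\G(f)^2]$ all equal $Pf^2$. So $I=\G(f)$ almost surely. The same argument applies to $W$, and the linearity of $\G$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:boot}}
We treat $T:=\sqrt n(\hat\rho_C^*-\hat\rho_C)$. The argument is the same for $\tilde\rho_C$, and for $\breve\rho_C$ with $12\psi_1$ in place of $\psi_\rho$.

\medskip
\textsc{Step 1.} (Linearization). Let $a_i:=\sqrt n(p_i^*-1/n)$, which equals $(\omega_{ni}-\bar\omega_n)/(\sqrt n\,\bar\omega_n)$ when $\bar\omega_n>0$. For $t>0$, Markov's inequality gives $\Pr(\max_i\omega_{ni}>t\sqrt n)\le n\,\Ep\,\omega_{n1}^{2+\epsilon}/(t\sqrt n)^{2+\epsilon}\to0$. Together with the rest of Assumption \ref{ass:eb}, this shows that
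\begin{equation}\label{eq:a}
\textstyle\sum_ia_i=0,\qquad|a|\to_\Pr1,\qquad\max_i|a_i|\to_\Pr0.
\end{equation}
Apply Lemma \ref{lem:lin} to the equal weights and, conditionally on $\omega$, to $p^*$. Since $|p^*|^2=(1+|a|^2)/n$,
$$
\Ep\Big[\,\Big|T-\sum_ia_i\psi_\rho(Z_i)\Big|\ \Big|\ \omega\Big]\le\frac{C(2+|a|^2)}{\sqrt n}\to_\Pr0.
$$
Thus $T=\sum_ia_i\psi_\rho(Z_i)+o_\Pr(1)$ under the joint law of the data and the weights.

\medskip
\textsc{Step 2.} (The linear term). What is left is the exchangeable bootstrap of a sample mean, studied by \citet{mn}. We give a direct argument. Let $a^\dagger$ and $T^\dagger$ be computed from the same data and an independent copy of $\omega$. Given $|a|$, the vector $a$ is exchangeable and sums to zero, so its second-moment matrix is $|a|^2(I_n-\mathbf 1\mathbf 1'/n)/(n-1)$. Therefore
$$
\Ep\big[(a'a^\dagger)^2\ \big|\ |a|,a^\dagger\big]=\frac{|a|^2|a^\dagger|^2}{n-1}\to_\Pr0,
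$$
and $a'a^\dagger\to_\Pr0$. Fix $s,t\in\R$ and let $c:=sa+ta^\dagger$. By \eqref{eq:a}, $|c|^2\to_\Pr s^2+t^2$ and $\max_i|c_i|\to_\Pr0$.

The variable $\psi_\rho(Z)$ is bounded and centered with variance $\sigma_\rho^2$, so its characteristic function is $\chi(\theta)=\exp\{-\sigma_\rho^2\theta^2/2+O(|\theta|^3)\}$ near zero. Conditioning on both sets of weights and using bounded convergence,
$$
\Ep\exp\Big\{\mathrm i\sum_jc_j\psi_\rho(Z_j)\Big\}=\Ep\prod_j\chi(c_j)\to\exp\{-\sigma_\rho^2(s^2+t^2)/2\}.
$$
By Step 1, $(T,T^\dagger)$ converges in distribution to two independent copies of $Z_\rho$.

Let $h$ be bounded, measurable and almost surely continuous at $Z_\rho$, and put $h_0:=h-\Ep h(Z_\rho)$. As $T$ and $T^\dagger$ are independent and identically distributed given the data,
\begin{equation}\label{eq:two}
\Ep\big[\{\Ep_\omega h(T)-\Ep h(Z_\rho)\}^2\big]=\Ep[h_0(T)h_0(T^\dagger)]\to0.
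\end{equation}
For any $K,\delta>0$, finitely many $h_1,\dots,h_N\in\mathrm{BL}_1$ approximate all of $\mathrm{BL}_1$ within $\delta$ on $[-K,K]$. Applying \eqref{eq:two} to these functions gives
$$
\limsup_n\ \Ep\sup_{h\in\mathrm{BL}_1}|\Ep_\omega h(T)-\Ep h(Z_\rho)|\le2\delta+4\Pr(|Z_\rho|\ge K).
$$
Letting $\delta\to0$ and $K\to\infty$ proves that $T\rightsquigarrow_\Pr Z_\rho$.

\medskip
\textsc{Step 3.} (The confidence interval). Let $\sigma_\rho>0$. Then \eqref{eq:two} applies to the indicator of any interval $S$, so $\Pr_\omega(T\in S)\to_\Pr\Pr(Z_\rho\in S)$. Given the data, the fraction of $T_1,\dots,T_B$ that fall in $S$ has mean $\Pr_\omega(T\in S)$ and variance at most $1/B$, so it has the same limit. The distribution functions of $Z_\rho$ and $|Z_\rho|$ are continuous and strictly increasing on their supports. Hence the empirical quantiles of the $T_b$ and of the $|T_b|$ converge in probability to those of $Z_\rho$ and $|Z_\rho|$. In particular, $\hat\sigma_\rho\to_\Pr\sigma_\rho$, and $\hat t\,\hat\sigma_\rho$ converges in probability to the $(1-\tau)$-quantile of $|Z_\rho|$. The coverage claim follows from Theorem \ref{thm:main} and Slutsky's lemma. \qed

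\begin{remark}[Existence of the Estimators]\label{rem:exist}
The proofs above hold under any of the conventions stated after Algorithm \ref{alg:est}. The conventions for missing maximizers and zero denominators are also rarely invoked. By the proof of Lemma \ref{lem:cdf}, the maximizers needed at $r=R_i$ exist when $|Qm^R_{R_i}|<\eta_0$. In the sum $Qm^R_{R_i}=\sum_jp_jm^R_{R_i}(Z_j)$, the $j$th term is bounded by $Cp_j$, and the terms with $j\ne i$ are independent and centered given $Z_i$. So $\Ep|Qm^R_{R_i}|^4\le C|p|^4$. By Markov's inequality and a union bound, some fitted rank lacks a maximizer with probability at most $Cn|p|^4$. By \eqref{eq:mse}, a denominator vanishes with probability at most $C|p|^2$. Both bounds are $O(1/n)$ for equal weights and $O_\Pr(1/n)$ for bootstrap weights.
\end{remark}

\end{document}
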